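\documentclass[journal,letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{consequence}{Consequence}

\newcommand*{\av}[1]{\left\langle #1\right\rangle}
\newcommand*{\FF}{\mathcal{F}}
\newcommand*{\II}{\mathcal{I}}
\newcommand*{\MM}{\mathsf{M}}
\DeclareMathOperator{\artanh}{artanh}

\title{Minimax bounds for finite-resolution $p$-leader multifractal analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wavelet $p$-leaders involve infinitely many scales, and must be truncated when only $N$ samples of a
$d$-dimensional signal are available. Leonarduzzi et al.\ proposed a closed-form correction of the
resulting bias, governed by the wavelet scaling exponent $\eta=\eta(p)>0$. We determine how far their
estimator can be improved, in the worst case, under two hypotheses on the restricted $p$-leaders.
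First, their logscale diagrams are straight up to errors of sampling size, for all orders $q$ in a
fixed interval and finitely many cumulants. Second, the share of each leader lost by truncation is
the one that the correction predicts, up to a small relative error $\kappa$. For the first
log-cumulant, and for the scaling exponent of each order $q\notin\{0,p\}$ in the interval, the
minimax error is shown to be of order $\kappa^{d/(2\eta+d)}N^{-\eta/(2\eta+d)}$, whereas untruncated
leaders would give $N^{-1/2}$. The corrected regression, on suitable scales, attains this bound, so
that no estimator improves on it by more than a constant factor. Its gain over uncorrected
regressions is of order $\kappa^{-d/(2\eta+d)}$ and does not grow with $N$. The lower bound rests on
a construction which completes the observed scales of a perturbed cascade into a signal with the
scaling of the unperturbed one, at all orders in the interval simultaneously. For the first
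log-cumulant, the same rate in $N$ is proved for unrestricted $p$-leaders, when scaling is assumed
for that cumulant only.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph*{Multifractal analysis and $p$-leaders}
In practice, multifractal analysis describes a signal by its scaling exponents $\zeta(q)$ and its
log-cumulants $c(m)$. These are the slopes of logscale diagrams, built from space averages of a
multiscale quantity. The $p$-leaders \cite{PartI,PartII} are the quantities suited to signals that
need not be locally bounded. Each of them sums the $p$-th powers of the wavelet coefficients that lie
below a dyadic cube, down to arbitrarily fine scales.

\paragraph*{Finite-resolution correction}
Data stop at some finest scale, so the true $p$-leaders are never observed. Leonarduzzi, Wendt, Abry,
Jaffard and Melot \cite{Source}, following \cite{PartII}, divide the truncated leaders by an explicit
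factor that depends only on the scale and on the wavelet scaling function $\eta(p)$. They prove that
this restores exact scaling for deterministic cascades, and conjecture that it does so in general. In
their simulations, the correction makes several more scales usable, and reduces the error on $c(1)$
by a factor of up to about ten. Two questions follow. Does this gain grow with the sample size? Could
a more elaborate procedure, using all observed coefficients, recover the accuracy that untruncated
leaders would give?

\paragraph*{Related work}
Limit theorems for exponent estimates are known within cascade models \cite{OW}. Confidence intervals
for log-cumulants have been obtained from the bootstrap \cite{WAJ} and from central limit arguments
\cite{BHJ}. The $p$-spectrum and the $p$-leader scaling function of random wavelet series were
recently computed, at infinite resolution, in \cite{ELV}. We know of no earlier minimax rate for
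exponents estimated from truncated leaders. The closest lower bounds are those of Hall and Welsh for
tail indices \cite{HW}, and of Giraitis, Robinson and Samarov for long memory \cite{GRS}. We borrow
their idea of changing the exponent at a critical scale. In those problems, the model itself allows
the power law to deteriorate in the range where data are plentiful. Here the power law is required to
become \emph{more} accurate in that range, so the loss must be produced by the unobserved scales.

\paragraph*{Goals, contributions and outline}
Both questions are answered in the negative, for the worst-case error over a class of signals whose
leaders scale accurately and for which the correction is nearly exact. Section~\ref{sec:leaders}
recalls the estimators. Section~\ref{sec:main} defines the class, gives the order of the minimax
error, and quantifies the gain due to the correction. Section~\ref{sec:constr} presents the
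construction behind the lower bound, and three complements. The first shows that the bound is met by
a fixed signal at infinitely many resolutions. The other two concern $c(1)$, under a scaling
hypothesis on the first cumulant only, and treat general conservative cascades and unrestricted
leaders. All proofs are in the Appendix.

\section{$p$-leaders and finite-resolution estimates}
\label{sec:leaders}

\subsection{Wavelet $p$-leaders}

Fix $0<p<\infty$. The cube $[0,1)^d$ contains $2^{dj}$ dyadic cubes $\lambda$ of scale $j\geq0$, and
$\av{\cdot}_j$ denotes the average over them. Let $e_\lambda^{(i)}$ be the $L^1$-normalized wavelet
coefficients of a signal, and let $E_\lambda=\sum_i|e^{(i)}_\lambda|^p$. Only the $E_\lambda$ enter
the leaders, so we specify signals by these numbers; equal values are understood to come from equal
coefficients. As in the theoretical part of \cite{Source}, we use the \emph{restricted} $p$-leaders
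$\ell_\lambda=L_\lambda^{1/p}$, where
\begin{equation}
L_\lambda=\sum_{\lambda'\subset\lambda}2^{d(j-j')}E_{\lambda'}
\end{equation}
and $j'\geq j$ is the scale of $\lambda'$. Unrestricted leaders are treated in
Section~\ref{sec:full}.

Let $L_{\lambda,l}$ be the mean of $L_{\lambda'}$ over the subcubes of $\lambda$ of scale $j+l$. It
is the part of $L_\lambda$ that comes from the scales $j'\geq j+l$. In particular,
\begin{equation}
\label{eq:EL}
E_\lambda=L_\lambda-L_{\lambda,1}.
\end{equation}

\subsection{Logscale diagrams}

The structure functions are $S(q,j)=\av{\ell^q}_j$. The cumulant $C(m,j)$ of $\log\ell$ is the $m$-th
derivative of $\log S(q,j)$ at $q=0$. A \emph{diagram} is one of the sequences $D(j)=\log S(q,j)$ or
$D(j)=C(m,j)$. Its \emph{local slopes} are
\begin{equation}
\theta_j=\frac{D(j)-D(j+1)}{\log 2}.
\end{equation}
Their limit $\theta$ is the \emph{exponent} of the diagram, namely $\zeta(q)$ or $c(m)$. Every
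weighted least-squares estimate of $\theta$ is a convex combination of local slopes.

\subsection{Finite-resolution estimates}

The \emph{data} are the wavelet coefficients of scales $j\leq\bar j$, and we put $N=2^{d\bar j}$. An
\emph{estimator} is any function of the data. Truncation replaces $L_\lambda$ with
\begin{equation}
\label{eq:trunc}
\breve L_\lambda=L_\lambda-L_{\lambda,\bar j-j+1}.
\end{equation}
Let $\eta=\eta(p)>0$ be the decay exponent of $\av{E}_j$, and let $r=2^{-\eta}$. The correction of
\cite{Source} amounts to dividing $\breve L_\lambda$ by
\begin{equation}
\gamma(j,\eta)=\frac{1-r^{\bar j-j+1}}{1-r}.
\end{equation}
For $0\leq j<\bar j$, we write $\breve\theta_j$ and $\hat\theta_j$ for the local slopes computed from
truncated leaders, without and with this correction.

\section{Optimal accuracy at finite resolution}
\label{sec:main}

\subsection{Scaling hypotheses}

Fix $\eta>0$, $\beta>0$, $q_0\geq p$ and an integer $m_0\geq1$, and put $\Theta=1+(1+q_0)\eta/p$. Let
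$0<K\leq1$ and $0<\kappa\leq(1-r)/2$. The class $\FF(K,\kappa)$ consists of the signals with positive
leaders that satisfy the following two hypotheses.

\begin{itemize}
\item[(H1)] Each diagram $\log S(q,\cdot)$, $-q_0\leq q\leq q_0$, and $C(m,\cdot)$, $m\leq m_0$, has
an exponent $\theta\in[-\Theta,\Theta]$, and
\[
|\theta_j-\theta|\leq K2^{-\beta j}\qquad\text{for all }j\geq0.
\]
\item[(H2)] For all cubes $\lambda$ and all $l\geq1$,
\[
\left|\frac{L_{\lambda,l}}{r^lL_\lambda}-1\right|\leq\kappa .
\]
\end{itemize}

Hypothesis (H1) quantifies the power laws on which the multifractal formalism relies. The reference
value is $\beta=d/2$, which matches the fluctuations of an average of $2^{dj}$ weakly dependent
terms. If the true leaders were known up to scale $\bar j$, the last local slope would then give
every exponent to within $O(N^{-1/2})$.

By \eqref{eq:trunc}, the case $\kappa=0$ of (H2) means that the correction is exact for each
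individual leader, up to the constant factor $1-r$. We call such signals \emph{conservative}. The
deterministic cascades of \cite{Source} are examples. Thus $\kappa$ measures the departure from the
situation for which the correction was designed. Any positive array $(L_\lambda)$ that satisfies (H2)
comes from a signal. Indeed, \eqref{eq:EL} then defines positive $E_\lambda$, whose sums telescope to
$L_\lambda$.

Unless stated otherwise, the constants $c,C>0$, and those implied by $\asymp$, depend only on
$d,p,\eta,\beta,q_0,m_0$ and on the choice of the diagram. They do not depend on $K$, $\kappa$ or
$\bar j$. The threshold in ``for $\bar j$ large'' may depend on $K$ and $\kappa$.

\subsection{Minimax error}

Define
\begin{equation}
\rho=\rho(\bar j)=K^{\frac{\eta}{\beta+\eta}}\bigl(\kappa2^{-\eta\bar j}\bigr)^{\frac{\beta}{\beta+\eta}},
\qquad
j_*=j_*(\bar j)=\left\lfloor\frac{\eta\bar j+\log_2(K/\kappa)}{\beta+\eta}\right\rfloor .
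\end{equation}
For $\bar j$ large we have $2\leq j_*<\bar j$, and
\begin{equation}
\label{eq:balance}
\rho\leq K2^{-\beta j_*}\leq2^\beta\rho,\qquad r\rho\leq\kappa r^{\bar j-j_*}\leq\rho .
\end{equation}
The upper bound is elementary (Appendix~\ref{app:upper}).

\begin{proposition}
\label{prop:upper}
Let $\theta$ be $c(1)$, or $\zeta(q)$ with $|q|\leq q_0$. For every signal in $\FF(K,\kappa)$ and
$0\leq j<\bar j$,
\begin{equation}
\label{eq:upper}
|\hat\theta_j-\theta|\leq K2^{-\beta j}+C\kappa r^{\bar j-j}.
\end{equation}
In particular, $|\hat\theta_{j_*}-\theta|\leq C\rho$ for $\bar j$ large. For $\theta=c(m)$ with
$2\leq m\leq m_0$, the same holds with $C\bar j^{m-1}$ in place of $C$.
\end{proposition}

The main result is the converse. We call \emph{admissible} the exponent $c(1)$, the exponents $c(m)$
with $m\leq m_0$ even, and the exponents $\zeta(q)$ with $|q|\leq q_0$ and $q\notin\{0,p\}$.

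\begin{proposition}
\label{prop:lower}
For $\bar j$ large, there are two signals in $\FF(K,\kappa)$ that have the same wavelet coefficients
at all scales $j\leq\bar j$, and for which each admissible exponent differs by at least $c\rho$.
\end{proposition}

The two signals are described in Section~\ref{sec:binomial}, and the proof is in
Appendix~\ref{app:lower}. An estimator returns the same value on both, which gives the following.

\begin{consequence}
\label{cons:minimax}
Let $\theta$ be $c(1)$ or an admissible $\zeta(q)$. For $\bar j$ large,
\begin{equation}
\inf_T\ \sup_{\FF(K,\kappa)}|T-\theta|\asymp\rho ,
\end{equation}
where the infimum runs over all estimators, and $\hat\theta_{j_*}$ attains this order. When
$\beta=d/2$,
\begin{equation}
\rho=K^{\frac{2\eta}{2\eta+d}}\,\kappa^{\frac{d}{2\eta+d}}\,N^{-\frac{\eta}{2\eta+d}} .
\end{equation}
For $c(m)$ with $m\leq m_0$ even, the minimax error lies between $c\rho$ and $C\rho(\log N)^{m-1}$.
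\end{consequence}

\subsection{Gain due to the correction}

\begin{proposition}
\label{prop:gain}
Let $\theta$ be $c(1)$ or an admissible $\zeta(q)$. Consider the convex combinations of the
uncorrected slopes $\breve\theta_j$, with weights that do not depend on the data. For $\bar j$ large,
their smallest worst-case error over $\FF(K,\kappa)$ is $\asymp\kappa^{-\beta/(\beta+\eta)}\rho$.
\end{proposition}

The proof is in Appendix~\ref{app:gain}. The correction thus divides the optimal error by a factor of
order $\kappa^{-\beta/(\beta+\eta)}$. It also moves the balancing scale by about
$\log_2(1/\kappa)/(\beta+\eta)$ octaves towards the finest one. Neither quantity depends on $N$. Both
decrease as $\eta$ grows, in qualitative agreement with the simulations of \cite[Table~II]{Source}.

\paragraph*{Remark 1}
The order $q=p$ is a true exception. By \eqref{eq:EL}, $\av{E}_j=S(p,j)-S(p,j+1)$. Hence, by (H1),
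$\log_2(\av{E}_{\bar j-1}/\av{E}_{\bar j})$ estimates $\zeta(p)=\eta$ to within
$O(K2^{-\beta\bar j})$. Using this estimate in $\gamma$ keeps the error of $\hat\theta_{j_*}$ of
order $\rho$. The upper bound therefore does not need the exact value of $\eta$, while the lower
bound holds even when that value is given.

\paragraph*{Remark 2}
The hypotheses are uniform and pathwise, and we do not claim that they hold for the random processes
simulated in \cite{Source}. This restricts the upper bound only, since the lower bound passes to
every larger class. On the other hand, the lower bound does not exclude faster rates under further
assumptions, such as a parametric model, or the assumption that the wavelet coefficients themselves
scale as accurately as the leaders. It shows that some assumption of this kind is necessary.

\section{Signals with identical data}
\label{sec:constr}

\subsection{Binomial cascades}
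\label{sec:binomial}

\subsubsection{Construction}
To a cube of scale $j$ we attach the first $j$ binary digits of its first coordinate, coded as
$\sigma_1,\dots,\sigma_j\in\{-1,1\}$. The \emph{cascade with weights} $w_1,w_2,\ldots\in(0,1)$ is the
conservative signal given by
\begin{equation}
L_\lambda=r^j\prod_{i=1}^j(1+w_i\sigma_i).
\end{equation}
When all weights equal $w$, we denote this array by $B$. It is a deterministic binomial wavelet
cascade in the sense of \cite{PartII,Source}. Put
\begin{equation}
s=q/p,\qquad\Delta=\artanh w,\qquad\mu=\tanh(s\Delta).
\end{equation}
The map $s\mapsto\mu$ sends the strip $|\mathrm{Im}\,s|<\pi/(4\Delta)$ conformally onto the unit
disc, and sends $1$ to $w$. The scaling function of $B$ is
$\zeta_w(q)=s\eta-\frac s2\log_2(1-w^2)-\log_2\cosh(s\Delta)$, so that
\begin{equation}
\label{eq:deriv}
\partial_w\zeta_w(q)=\frac{s\,(w-\tanh(s\Delta))}{(1-w^2)\log2}.
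\end{equation}
For a given diagram, let $\vartheta(w)$ be the exponent of $B$. The only real zeros of
\eqref{eq:deriv} are $s=0$ and $s=1$. Its Taylor coefficients in $s$ of orders $1,2,4,6,\dots$ are
nonzero, because all odd Taylor coefficients of $\tanh$ are. Hence $\vartheta'(w)\neq0$ for every
admissible exponent. The cascade with weights $(w_i)$ has local slopes $\theta_j=\vartheta(w_{j+1})$.

\subsubsection{$p$-leader analysis}
The next proposition shows that a perturbation of the observed weights can be compensated by the
unobserved coefficients, for a whole range of orders $q$ at once.

\begin{proposition}
\label{prop:completion}
Let $w\in(0,1)$ and $2\leq n<\bar j$. Let $X$ be a cascade with $w_i=w$ for $i\leq n$, and put
\[
\varepsilon=\sum_{i=n+1}^{\bar j}|w_i-w|\,r^{i-\bar j}.
\]
If $\varepsilon\leq\varepsilon_0$, there is a signal $Y$ with the following properties.
\begin{itemize}
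\item[i)] $X$ and $Y$ have the same wavelet coefficients at all scales $j\leq\bar j$.
\item[ii)] $L^Y_\lambda=B_\lambda(1+x_\lambda)$ with $|x_\lambda|\leq C\varepsilon$. The array $x$
vanishes at scales $j\leq n$, and is constant on the subcubes of each cube of scale $\bar j+1$.
Moreover, $Y$ satisfies (H2) with $\kappa=C\varepsilon$.
\item[iii)] For $n<j\leq\bar j+1$ and all complex $s$ with $|\mathrm{Im}\,s|<\pi/(4\Delta)$,
\begin{equation}
\label{eq:match}
\left|\frac{S_Y(ps,j)}{S_B(ps,j)}-1\right|\leq C\varepsilon^2\,|s(\mu-w)|\,|\mu|^{j-2}.
\end{equation}
For $j>\bar j+1$, the ratio is the same as for $j=\bar j+1$.
\end{itemize}
Here $\varepsilon_0>0$ and $C$ depend only on $r$ and $w$, uniformly for $w$ in compact subsets of
$(0,1)$.
\end{proposition}

The proof is in Appendix~\ref{app:completion}. By \eqref{eq:EL}, two signals have the same data
exactly when the difference of their arrays $L$ is a martingale on the dyadic tree up to scale
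$\bar j+1$. We choose the increments of this martingale one scale at a time. The effect of an
increment on all the structure functions is a power series in $\mu$, whose coefficients can be
adjusted separately by letting the increment depend on earlier digits.

\subsubsection{Remarks}
Proposition~\ref{prop:lower} uses $n=j_*$, and $w_i=w+\delta$ for $i>n$, with $\delta\asymp\rho$. The
corrected diagrams of the common data then consist of two straight segments that meet at $j_*$. For
$X$, the segment at fine scales has the true slope. For $Y$, the segment at coarse scales has it, and
the bend is entirely due to finite resolution. Indeed, the right-hand side of \eqref{eq:match}
vanishes to order at least $n$ at $s=0$. Thus the true diagrams $C(m,\cdot)$ of $Y$, for all $m<n$,
are \emph{exactly} straight at all scales.

\subsection{A fixed signal at infinitely many resolutions}

The signals of Proposition~\ref{prop:lower} depend on $\bar j$. This dependence can be removed, in
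the spirit of the individual lower bounds of nonparametric regression \cite{AGK}.

\begin{proposition}
\label{prop:fixed}
Let $\theta$ be admissible, and let $T_{\bar j}$ be an estimator for each resolution $\bar j$. There
is a signal in $\FF(K,\kappa)$ such that $|T_{\bar j}-\theta|\geq c\rho(\bar j)$ for infinitely many
$\bar j$.
\end{proposition}

The proof, in Appendix~\ref{app:fixed}, repeats the construction on successive blocks of scales.

\subsection{General conservative cascades}

Let $\FF_1(K,\kappa)$ be the class defined by (H2) and by the slope condition of (H1) for the diagram
$C(1,\cdot)$ alone. In this class, the lower bound is not tied to binomial cascades.

\begin{proposition}
\label{prop:local}
Let $X\in\FF_1(K/2,0)$ satisfy $c(1)>\eta/p$. Suppose that the ratios $L_{\lambda'}/L_\lambda$, for
$\lambda'$ a child of $\lambda$, are bounded away from zero. Then there is $c_X>0$ such that, for
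$\bar j$ large and all $|\delta|\leq c_X\rho$, some signal in $\FF_1(K,\kappa)$ has the same data as
$X$ and first log-cumulant $c(1)+\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:local}. By Jensen's inequality, the assumptions hold for all the 1D
and 2D deterministic cascades of \cite{Source} that have $\eta(p)>0$ and positive weights, not all
equal. On such data the corrected diagrams are perfectly straight. Even so, a confidence interval for
$c(1)$ that is valid over $\FF_1(K,\kappa)$ must allow for an uncertainty of order $\rho$.

\subsection{Unrestricted $p$-leaders}
\label{sec:full}

The leaders used in practice are $(\sum_{\lambda'}L_{\lambda'})^{1/p}$, where $\lambda'$ runs over
$\lambda$ and its $3^d-1$ neighbours. We take the signal to be periodic. Equivalence of structure
functions up to constant factors would not preserve (H1), so a separate argument is needed. Let
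$\FF_3(K,\kappa)$ be the class defined by (H2) and by the slope condition of (H1) for the first
cumulant of these unrestricted leaders.

\begin{proposition}
\label{prop:full}
For $\bar j$ large, the minimax error over $\FF_3(K,\kappa)$ for the first log-cumulant of the
unrestricted leaders lies between $c\kappa\rho$ and $C\rho$. The corrected slope at scale $j_*$
satisfies the upper bound.
\end{proposition}

The proof is in Appendix~\ref{app:full}. The rate in $N$ is thus unchanged, although the two bounds
differ by a factor $\kappa$.

\section{Conclusions}

Under (H1) and (H2) with $\beta=d/2$, truncation lowers the attainable accuracy of $p$-leader
exponents from $N^{-1/2}$ to $N^{-\eta(p)/(2\eta(p)+d)}$. This is the classical rate of nonparametric
estimation, with $\eta(p)$ in the role of the smoothness index. For $c(1)$ and the admissible
$\zeta(q)$, the correction of \cite{Source} is optimal up to a constant, and its advantage over
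uncorrected regression stays bounded as $N$ grows. Three points remain open. The first is the
logarithmic gap for even log-cumulants. The second is a lower bound for odd log-cumulants of order
$m\geq3$, which vanish on the cascades used here. The third is the extension to unrestricted leaders
when scaling is assumed on a whole interval of orders.

\appendix

\subsection{Proof of Proposition \ref{prop:upper}}
\label{app:upper}

Let $l=\bar j-j+1$. By \eqref{eq:trunc} and (H2),
\begin{equation}
\label{eq:rel}
\frac{\breve L_\lambda}{\gamma(j,\eta)}=(1-r)L_\lambda(1+y_\lambda),\qquad
|y_\lambda|\leq\frac{\kappa r^l}{1-r}\leq\frac12 .
\end{equation}
The factor $1-r$ has no effect on slopes. Apart from it, each $\log\ell_\lambda$ is changed by at
most $C\kappa r^l$, and hence so are $C(1,j)$ and $\log S(q,j)$. Applying this at scales $j$ and
$j+1$, and using (H1), gives \eqref{eq:upper}. The bound at $j_*$ follows from \eqref{eq:balance}.

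Now let $m\geq2$. We have $\max_\lambda\ell_\lambda^{\pm q_0}\leq2^{dj}S(\pm q_0,j)$ and
$S(q_0,0)S(-q_0,0)=1$, and all local slopes are bounded by $\Theta+1$. Hence the values of
$\log\ell_\lambda$ at scale $j$ lie in an interval of length $Cj$. The $m$-th cumulant is invariant
under translation, and is a linear combination of products of moments of total degree $m$. The
perturbation \eqref{eq:rel} therefore changes it by at most $C\bar j^{m-1}\kappa r^l$.

\subsection{Proof of Proposition \ref{prop:completion}}
\label{app:completion}

In this proof, constants depend only on $r$ and, locally uniformly, on $w$.

\paragraph*{Step 1. Norms}
A real function of finitely many digits has an expansion $x=\sum_A\hat x(A)\sigma_A$, where
$\sigma_A=\prod_{i\in A}\sigma_i$. For such a function, and for a real power series
$F=\sum_kF_k\mu^k$, put
\[
\|x\|=\sum_A|\hat x(A)|(1+|A|)^{1/2},\qquad\|F\|=\sum_k|F_k|(1+k)^{1/2}.
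\]
Both norms are submultiplicative. They dominate the supremum norms, taken over the digits and over
the closed unit disc respectively.

Define $\Pi x=\sum_A\hat x(A)\mu^{|A|}$. Since $B^s$ is a product over the digits,
\begin{equation}
\label{eq:tilt}
\frac{\av{B^sx}_j}{\av{B^s}_j}=\Pi x(\mu)
\end{equation}
for every function $x$ of $\sigma_1,\dots,\sigma_j$ and every $s$ in the strip.

For $j\geq1$, define a linear map $\Lambda_j$ by $\Lambda_j\mu^k=\sigma_1\cdots\sigma_{k'}$. Here
$k'=k$ if $k\leq j$, and otherwise $k'$ is the element of $\{j-1,j\}$ with the parity of $k$. Both
$\Pi$ and $\Lambda_j$ have norm at most one. We have $\Pi\Lambda_jF=F$ if $F$ has degree at most $j$.
For any $F$ of finite norm,
\begin{equation}
\label{eq:lift}
\Pi\Lambda_jF(\pm1)=F(\pm1),\qquad
|F(\mu)-\Pi\Lambda_jF(\mu)|\leq2|\mu|^{j-1}\|F\|\quad(|\mu|\leq1).
\end{equation}
Finally, if a polynomial $F$ vanishes at $w$, then expanding $(\mu^k-w^k)/(\mu-w)$ gives
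\begin{equation}
\label{eq:div}
\|F/(\mu-w)\|\leq\|F\|/(1-w).
\end{equation}

\paragraph*{Step 2. The nonlinear term}
Regard $s=\Delta^{-1}\artanh\mu$ as a function of $\mu$, and for $k\geq2$ put
\[
a_k(\mu)=\frac{1}{k(\mu-w)}\binom{s-1}{k-1}.
\]
Since $s=1$ at $\mu=w$, the function $a_k$ is analytic on
$\Omega=\mathbb{C}\setminus((-\infty,-1]\cup[1,\infty))$. If $\|x\|<1$, the binomial series and
\eqref{eq:tilt} give, for $|\mu|<1$,
\begin{equation}
\label{eq:expand}
\frac{\av{B^s(1+x)^s}_j}{\av{B^s}_j}=1+s\bigl[\Pi x+(\mu-w)R(x)\bigr],\qquad
R(x)=\sum_{k\geq2}a_k\,\Pi(x^k).
\end{equation}
The $a_k$ are unbounded near $\mu=\pm1$. We therefore work in the space $\II_j$ of real functions of
$\sigma_1,\dots,\sigma_j$ such that $\Pi x(1)=\Pi x(-1)=0$. We claim that $R$ is continuous on a ball
$\|x\|\leq c$ of $\II_j$, and that on this ball
\begin{equation}
\label{eq:R}
\|R(x)\|\leq C\|x\|^2,\qquad R(x)(\pm1)=0,
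\end{equation}
with $c$ and $C$ independent of $j$.

We first bound $a_k$. For complex $z$ and $0<t<1$,
\[
\left|\binom{z}{i}\right|\leq\binom{|z|+i-1}{i}\leq t^{-i}(1-t)^{-|z|}.
\]
For $\mu\in\Omega$ with $|\mu|\leq2$, we have $|s|\leq(2\Delta)^{-1}\log(1/|1-\mu^2|)+C$. Take
$1-t=e^{-\Delta/2}$, and use the maximum principle on a small disc around $w$. This gives
\[
|a_k(\mu)|\leq C^k|1-\mu^2|^{-1/4}\qquad(\mu\in\Omega,\ |\mu|\leq2).
\]

Next we pass to Taylor coefficients, by the standard contour argument of singularity analysis
\cite{FO}. Suppose that $F$ is analytic on $\Omega$, and that $|F|\leq|1-\mu^2|^\alpha$ for
$|\mu|\leq2$, where $\alpha>-1$. Cauchy's formula, along the circle $|\mu|=2$ and both sides of the
two slits, gives
\[
|F_i|\leq C\Bigl(2^{-i}+\int_1^2(t-1)^\alpha t^{-i-1}dt\Bigr)\leq C(1+i)^{-1-\alpha}.
\]
So the $i$-th coefficient of $a_k$ has modulus at most $C^k(1+i)^{-3/4}$, and that of $(1-\mu^2)a_k$
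has modulus at most $C^k(1+i)^{-7/4}$.

For an even integer $h\geq2$, consider
\[
H=(1-\mu^h)a_k=(1+\mu^2+\dots+\mu^{h-2})(1-\mu^2)a_k .
\]
The first expression gives $\sum_{i\leq2h}|H_i|\leq C^kh^{1/4}$. The second gives
$|H_i|\leq C^khi^{-7/4}$ for $i>2h$. Summing, we get $\|\mu^bH\|\leq C^kh^{1/4}(b+h)^{1/2}$ for every
integer $b\geq0$. In other words, for $i$ and $i'$ of equal parity,
\begin{equation}
\label{eq:atom}
\|a_k\cdot(\mu^i-\mu^{i'})\|\leq C^k|i-i'|^{1/4}\max(i,i')^{1/2}.
\end{equation}
This power series vanishes at $\pm1$, as one sees by taking radial limits.

Now let $x\in\II_j$. Then $\sum_A\hat x(A)\sigma_1^{|A|}=0$, so $x=\sum_A\hat x(A)\chi_A$ with
$\chi_A=\sigma_A-\sigma_1^{|A|}$. Consider a product $\chi_{A_1}\cdots\chi_{A_k}$, ordered so that
$A_1$ has the smallest cardinality. Expanding its last $k-1$ factors gives $2^{k-1}$ terms
$\pm\chi_{A_1}\sigma_{A'}$, with $|A'|\leq\sum_{l\geq2}|A_l|$. For each of them,
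$\Pi(\chi_{A_1}\sigma_{A'})=\mu^i-\mu^{i'}$, where $i$ and $i'$ both have the parity of $|A_1|+|A'|$,
and
\[
|i-i'|\leq1+|A_1|,\qquad\max(i,i')\leq\sum_{l\geq1}|A_l|\leq2\prod_{l\geq2}(1+|A_l|).
\]
The last inequality uses $k\geq2$ and the choice of $A_1$. By \eqref{eq:atom},
\[
\|a_k\Pi(\chi_{A_1}\cdots\chi_{A_k})\|\leq C^k\prod_{l\geq1}(1+|A_l|)^{1/2}.
\]
Summing over $A_1,\dots,A_k$ gives $\|a_k\Pi(x^k)\|\leq(C\|x\|)^k$. Each term $a_k\Pi(x^k)$ is
polynomial in $x$ and vanishes at $\pm1$, and the series $R(x)$ converges in norm, uniformly on a
small ball. This proves the claim.

\paragraph*{Step 3. The constraint imposed by the data}
At scale $j$ we have $L^X=BP_j$, where
\[
P_j=\prod_{i\leq j}\Bigl(1+(w_i-w)\frac{\sigma_i-w}{1-w^2}\Bigr).
\]
Thus $\Pi(P_j-1)$ vanishes at $w$. For $j\leq\bar j$ and $\varepsilon\leq1$, submultiplicativity
gives $\|P_j-1\|\leq C\sum_{i\leq j}|w_i-w|$. Hence
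\begin{equation}
\label{eq:force}
\sum_{j\leq\bar j}r^{j-\bar j}\|P_j-1\|\leq C\varepsilon .
\end{equation}
We look for $L^Y=B(1+x_j)$ at scale $j$, with $x_j=0$ for $j\leq n$. Since $E^X=(1-r)BP_j$,
\eqref{eq:EL} shows that $E^Y=E^X$ at scale $j$ if and only if
\begin{equation}
\label{eq:constraint}
\sum_{\sigma_{j+1}=\pm1}\frac{1+w\sigma_{j+1}}{2}\,x_{j+1}=z_j,\qquad\text{where}\quad
z_j=\frac{x_j-(1-r)(P_j-1)}{r}.
\end{equation}
This holds whenever $x_{j+1}=z_j+(\sigma_{j+1}-w)u$, with $u$ any function of the first $j$ digits.

\paragraph*{Step 4. Induction over scales}
For $n\leq j\leq\bar j+1$, we construct $x_j\in\II_j$ such that
\begin{equation}
\label{eq:induct}
\Pi x_j=-(\mu-w)\,\Pi\Lambda_{j-1}R(x_j).
\end{equation}
This holds for $x_n=0$. Assume it for some $j\leq\bar j$. Then $\Pi z_j$ vanishes at $w$, so
$Q_j=\Pi z_j/(\mu-w)$ is a polynomial of degree less than $j$. By \eqref{eq:div}, \eqref{eq:R} and
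\eqref{eq:induct},
\[
\|Q_j\|\leq C\bigl(\|x_j\|^2+\|P_j-1\|\bigr).
\]
For small $x\in\II_{j+1}$, define
\[
\Phi(x)=z_j-(\sigma_{j+1}-w)\,\Lambda_j\bigl(Q_j+R(x)\bigr).
\]
Then $\Pi\Phi(x)=-(\mu-w)\Pi\Lambda_jR(x)$, which vanishes at $\pm1$ by \eqref{eq:lift} and
\eqref{eq:R}. So $\Phi$ is a continuous map with values in $\II_{j+1}$. Any fixed point $x_{j+1}$
satisfies \eqref{eq:constraint}, as well as \eqref{eq:induct} at scale $j+1$. Moreover, for some
constant $C_1$ and with $f_j=C_1\|P_j-1\|$,
\begin{equation}
\label{eq:Phi}
\|\Phi(x)\|\leq\|x_j\|/r+f_j+C_1\bigl(\|x_j\|^2+\|x\|^2\bigr).
\end{equation}

By \eqref{eq:force}, there is $V=C\varepsilon$ with $\sum_jr^{j-\bar j}f_j\leq V/2$. Define $t_n=0$
and
\[
t_{j+1}=t_j/r+f_j+2C_1V^2r^{2(\bar j-j)}\qquad(n\leq j\leq\bar j).
\]
Multiplying by $r^{j-\bar j}$ and summing gives $r^{j-\bar j}t_{j+1}\leq V/2+2C_1V^2/(1-r)$. This is
at most $V$ when $V$ is small. Consequently,
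\begin{equation}
\label{eq:radii}
t_{j+1}\leq Vr^{\bar j-j}\qquad\text{and}\qquad
t_j/r+f_j+C_1(t_j^2+t_{j+1}^2)\leq t_{j+1}.
\end{equation}
Choose $\varepsilon_0$ so that this holds, and so that \eqref{eq:R} applies for $\|x\|\leq V$. If
$\|x_j\|\leq t_j$, then \eqref{eq:Phi} and \eqref{eq:radii} show that $\Phi$ maps the ball
$\|x\|\leq t_{j+1}$ of the finite-dimensional space $\II_{j+1}$ into itself. Brouwer's theorem gives
a fixed point $x_{j+1}$ in this ball, and the induction continues.

\paragraph*{Step 5. Conclusion}
Put $x_j=x_{\bar j+1}$ for $j>\bar j+1$. Then $|x_j|\leq V$ for all $j$. Since $B$ is conservative,
the array $L^Y=B(1+x)$ satisfies (H2) with $\kappa=2V/(1-V)$, and therefore comes from a signal. This
proves ii), and \eqref{eq:constraint} proves i). By \eqref{eq:expand} and \eqref{eq:induct}, for
$n<j\leq\bar j+1$,
\[
\frac{S_Y(ps,j)}{S_B(ps,j)}-1=s(\mu-w)\bigl[R(x_j)-\Pi\Lambda_{j-1}R(x_j)\bigr].
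\]
Now \eqref{eq:match} follows from \eqref{eq:lift} and \eqref{eq:R}. For larger $j$, the right-hand
side of \eqref{eq:expand} no longer changes.

\subsection{Proof of Proposition \ref{prop:lower}}
\label{app:lower}

Choose $w_0\in(0,1/2)$ so small that the following two properties hold for all $w\in[w_0,2w_0]$.
First, the complex disc $|s|\leq q_0/p$ lies in the strip, and $|\mu|\leq4^{-\beta}$ on it. Second,
$|\vartheta(w)|\leq\Theta$ for all the diagrams in (H1). The latter is possible because
$\zeta_w(q)\to q\eta/p$ uniformly on that disc as $w\to0$. On $[w_0,2w_0]$ we have
$|\vartheta'|\leq C$ uniformly over the diagrams, and $|\vartheta'|$ is bounded below for each
admissible exponent.

Let $w=w_0$, $n=j_*$ and $\delta=c\rho$, with $c$ small. Let $X$ be the cascade with weights $w$ for
$i\leq n$ and $w+\delta$ for $i>n$. It is conservative, and its exponents are $\vartheta(w+\delta)$.
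Its local slopes equal this value for $j\geq n$. For $j<n$ they differ from it by at most $C\delta$,
which is at most $K2^{-\beta j}/2$ by \eqref{eq:balance}. Thus $X\in\FF(K,\kappa)$ for $\bar j$
large.

By \eqref{eq:balance} again,
\[
\varepsilon\leq\frac{\delta r^{j_*+1-\bar j}}{1-r}\leq\frac{c\kappa}{1-r}.
\]
So Proposition~\ref{prop:completion} gives a signal $Y$ that has the same data and satisfies (H2).
For $\bar j$ large, \eqref{eq:match} shows that $\log(S_Y(q,j)/S_B(q,j))$ is analytic and bounded by
$C4^{-\beta j}$ on $|q|\leq q_0$, for $n<j\leq\bar j+1$. By Cauchy's estimates, its first $m_0$
derivatives at $0$ obey a bound of the same form. It vanishes for $j\leq n$, and does not depend on
$j$ for $j\geq\bar j+1$.

The local slopes of $Y$ therefore equal $\vartheta(w)$, except for $n\leq j\leq\bar j$, where they
differ from it by at most $C4^{-\beta j}$. Since $j_*\to\infty$, this is at most $K2^{-\beta j}/2$
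for $\bar j$ large. Thus $Y\in\FF(K,\kappa)$, with exponents $\vartheta(w)$. For an admissible
exponent, $|\vartheta(w+\delta)-\vartheta(w)|\asymp\rho$, as required.

\subsection{Proof of Proposition \ref{prop:gain}}
\label{app:gain}

For every signal,
\[
\breve\theta_j-\hat\theta_j=\frac qp\log_2\frac{1-r^{\bar j-j+1}}{1-r^{\bar j-j}},
\]
where $q$ is replaced by $1$ in the case of $c(1)$. This term has constant sign, and its modulus is
$\asymp r^{\bar j-j}$. By \eqref{eq:upper},
$|\breve\theta_j-\theta|\leq K2^{-\beta j}+Cr^{\bar j-j}$. Choosing $j$ as in the definition of
$j_*$, with $\kappa$ replaced by $1$, gives the upper bound.

For the lower bound, consider an estimator $\sum_j\omega_j\breve\theta_j$, with $\omega_j\geq0$ and
$\sum_j\omega_j=1$. Let $w_0$ be as in Appendix~\ref{app:lower}. We use the cascade with constant
weight $w_0$, and the cascade with weights $w_{j+1}=w_0+cK2^{-\beta j}$. For small $c$, both belong
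to $\FF(K,\kappa)$, have exponent $\vartheta(w_0)$, and satisfy $\hat\theta_j=\theta_j$.

The error on the first cascade has modulus $\asymp\sum_j\omega_jr^{\bar j-j}$. Since $\vartheta'$ has
constant sign, the two errors differ by $\asymp\sum_j\omega_jK2^{-\beta j}$. The larger error is thus
at least
\[
c\sum_j\omega_j\bigl(r^{\bar j-j}+K2^{-\beta j}\bigr)\geq
c\,K^{\frac\eta{\beta+\eta}}2^{-\frac{\beta\eta\bar j}{\beta+\eta}}
=c\,\kappa^{-\frac{\beta}{\beta+\eta}}\rho ,
\]
by the weighted inequality of arithmetic and geometric means.

\subsection{Proof of Proposition \ref{prop:fixed}}
\label{app:fixed}

We build the array $L$ in stages. At the start of stage $k$, it is fixed at all scales $j\leq I_k$,
and a weight $w^{(k)}$ is given. Initially $I_1=0$, $L=1$ at scale $0$, and $w^{(1)}=w_0$.

Choose a large integer $J_k$, and let $n_k=j_*(J_k)$ and $\delta_k=c\rho(J_k)$. Apply
Proposition~\ref{prop:completion} with $w=w^{(k)}$, $\bar j=J_k-I_k$, $n=n_k-I_k$, and weights
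$w+\delta_k$ for $i>n$. As before, $\varepsilon\leq c\kappa/(1-r)$. Choose one of the two signals $X$
and $Y$. Under every cube $\lambda$ of scale $I_k$, place a copy of its array multiplied by
$L_\lambda$, down to scale $I_{k+1}=J_k+1$. Put $w^{(k+1)}=w^{(k)}+\delta_k$ if $X$ was chosen, and
$w^{(k+1)}=w^{(k)}$ otherwise. The data at resolution $J_k$ do not depend on the choice. We can
therefore make it so that
\begin{equation}
\label{eq:adv}
|T_{J_k}-\vartheta(w^{(k+1)})|\geq c'\delta_k ,
\end{equation}
with $c'>0$ independent of $k$.

Let $J_k$ grow so fast that $\delta_1\leq w_0/2$, $\delta_{k+1}\leq\delta_k/(k+1)$ and
$n_{k+1}\geq J_k$. Then the weights stay in $[w_0,2w_0]$, and converge to a limit $w^\infty$ with
$0\leq w^\infty-w^{(k+1)}\leq2\delta_{k+1}$.

We check (H2). Both $X$ and $Y$ have $S(p,j)=r^j$; for $Y$ this is \eqref{eq:match} at $s=1$. Hence,
in the final array, $L_{\lambda,l}=r^lL_\lambda$ for all $l$ whenever $\lambda$ has scale $I_k$ for
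some $k$. The same identity holds in $X$ and $Y$ at their scale $\bar j+1$. So, for a cube of scale
$I_k\leq j\leq J_k$, the ratios in (H2) are those of the corresponding cube in the chosen signal.

We check (H1). Structure functions multiply when copies are placed as above. For $I_k\leq j\leq J_k$,
the local slope at $j$ is therefore that of the chosen signal at $j-I_k$. As in
Appendix~\ref{app:lower}, it differs from $\vartheta(w^{(k+1)})$ by at most $C\delta_k$ if $j<n_k$,
and by at most $C4^{-\beta(j-I_k)}$ if $j\geq n_k$. Both bounds are at most $K2^{-\beta j}/2$ when
$c$ is small and $J_k$ is large enough, given $I_k$. Also, by \eqref{eq:balance} and
$n_{k+1}\geq J_k$,
\[
|\vartheta(w^\infty)-\vartheta(w^{(k+1)})|\leq C\delta_{k+1}\leq K2^{-\beta J_k}/2 .
\]
Thus (H1) holds, with exponents $\vartheta(w^\infty)$. Since $\delta_{k+1}/\delta_k\to0$,
\eqref{eq:adv} gives $|T_{J_k}-\vartheta(w^\infty)|\geq c'\delta_k/2$ for all large $k$.

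\subsection{Proof of Proposition \ref{prop:local}}
\label{app:local}

Here constants may depend on $X$. For a child $\lambda'$ of $\lambda$, put
$u_{\lambda'}=rL_\lambda/L_{\lambda'}-1$. These numbers are bounded. Since $X$ is conservative,
$L_{\lambda'}u_{\lambda'}$ has mean zero over the children of $\lambda$. For $j$ large,
\[
\av{u}_{j+1}\geq\av{\log(1+u)}_{j+1}=(p\theta_j-\eta)\log2\geq c .
\]
The function $\phi_j(\tau)=\av{\log(1+\tau u)}_{j+1}$ thus satisfies $\phi_j(0)=0$ and
$\phi_j'(0)\geq c$, and its second derivative is uniformly bounded near $0$. It therefore takes every
small value $y$ at some $|\tau|\leq C|y|$.

For $j\geq j_*$, put
\begin{equation}
\label{eq:bj}
b_j=-p\delta(j-j_*)\log2 .
\end{equation}
We construct $L^Y=L(1+x)$, with $x=0$ at scales $j\leq j_*$, so that $\av{\log(1+x)}_j=b_j$ for all
$j\geq j_*$. For $\lambda$ of scale $j_*\leq j\leq\bar j$, set
\[
1+x_{\lambda'}=(1+x_\lambda/r)(1+\tau_ju_{\lambda'}).
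\]
Then $L^Y_{\lambda,1}=(r+x_\lambda)L_\lambda$. Hence $E^Y_\lambda=(1-r)L_\lambda=E^X_\lambda$,
whatever $\tau_j$ is.

Let $\xi_j$ be the maximum of $|x_\lambda|$ at scale $j$. If $\av{\log(1+x)}_j=b_j$, then
$\av{\log(1+x/r)}_j=b_j/r+O(\xi_j^2)$. As long as $\xi_j$ and $b_{j+1}$ are small, we can thus reach
the value $b_{j+1}$ with $|\tau_j|\leq C(|b_{j+1}|+\xi_j^2)$, and then
\[
\xi_{j+1}\leq\xi_j/r+C_1|b_{j+1}|+C_1\xi_j^2 .
\]
By \eqref{eq:balance},
$\sum_{j=j_*}^{\bar j}r^{j-\bar j}|b_{j+1}|\leq C|\delta|r^{j_*-\bar j}\leq Cc_X\kappa$. The
computation that led to \eqref{eq:radii}, with $f_j=C_1|b_{j+1}|$, now gives $\xi_j\leq Cc_X\kappa$
for all $j\leq\bar j+1$, provided that $c_X$ is small.

For $\lambda$ of scale $j>\bar j$, set $1+x_{\lambda'}=(1+x_\lambda)(1+\tau_ju_{\lambda'})$, where
$\phi_j(\tau_j)=-p\delta\log2$. At these scales $L^Y_{\lambda,1}=rL^Y_\lambda$. Together with the
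bound on $\xi_j$, this gives (H2) for small $c_X$.

The local slopes of $Y$ are $\theta_j$ for $j<j_*$, and $\theta_j+\delta$ for $j\geq j_*$. Since
$|\delta|\leq K2^{-\beta j_*}/2$, they satisfy the slope condition of (H1), with exponent
$c(1)+\delta$.

\subsection{Proof of Proposition \ref{prop:full}}
\label{app:full}

\paragraph*{Upper bound}
Relation \eqref{eq:rel} is preserved by sums over neighbouring cubes. The proof of \eqref{eq:upper}
therefore applies without change.

\paragraph*{Lower bound}
All the arrays below depend only on the digits $\sigma_i$. At scale $j$, let $\MM$ be the periodic
three-point moving average in the first coordinate. Up to an additive constant, the diagram of
interest is $p^{-1}\av{\log\MM L}_j$. The operator $\MM$ is symmetric, preserves means, and satisfies
$\MM\sigma_j=-\sigma_j/3$.

Let $a=\kappa/8$. The first signal has $L=r^j(1+a\sigma_j)$ at scales $j\geq1$, and
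$L=(1-a^2/9)^{1/2}$ at scale $0$. For all $j\geq0$,
\[
\av{\log\MM L}_j=j\log r+\tfrac12\log(1-a^2/9),
\]
so its diagram is exactly straight, with exponent $\eta/p$.

Let $\delta=c\kappa\rho$, and let $b_j$ be as in \eqref{eq:bj}. We construct a second array $L^Y$,
equal to $L$ at scales $j\leq j_*$, such that
\begin{equation}
\label{eq:target}
\av{\log\MM L^Y}_j-\av{\log\MM L}_j=b_j\qquad(j\geq j_*).
\end{equation}
For $j\leq\bar j+1$, set
\[
L^Y=L+r^{\bar j+1}\sum_{j_*<i\leq j}\tau_i\sigma_i .
\]
The added term is a martingale, so the data are unchanged. Suppose that
$\sum_i|\tau_i|\leq V\leq a/2$. We have $(1-a\sigma_j/3)^{-1}=(1+a\sigma_j/3)/(1-a^2/9)$, and
$\av{\sigma_j\MM\sigma_i}_j=0$ for $i<j$. Expanding the logarithm, we find that the left-hand side of
\eqref{eq:target} equals
\[
-\frac{a}{9-a^2}\,r^{\bar j+1-j}\tau_j
\]
plus a remainder of modulus at most $4V^2r^{2(\bar j+1-j)}$. By the intermediate value theorem,
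\eqref{eq:target} can be solved successively for $\tau_j$, with
\[
|\tau_j|\leq\frac9a\bigl(|b_j|r^{j-\bar j-1}+4V^2r^{\bar j+1-j}\bigr),
\]
provided that these bounds sum to at most $V$. By \eqref{eq:balance}, their sum is at most
$Ca^{-1}(c\kappa^2+V^2)$. It suffices to take for $V$ a small multiple of $a$, and then to take $c$
small.

For $j>\bar j+1$, set
\[
L^Y=e^{g_j}r^jU_j,\qquad U_j=\prod_{i=\bar j+2}^j(1+v\sigma_i),\qquad v=(1-4^{-p\delta})^{1/2},
\]
where the number $g_j$ is determined by \eqref{eq:target}. We have
$\av{\log U_j}_j=b_j-b_{\bar j+1}$. The digit $\sigma_i$ differs on a fraction $2^{i-j}$ of the pairs
of neighbouring cubes, so $|\av{\log\MM U_j-\log U_j}_j|\leq Cv$. Hence
$|g_j|\leq a^2+|b_{\bar j+1}|+Cv$. This is at most $a$ for $\bar j$ large, because $\bar j\rho\to0$.

Put $U_j=1$ for $j\leq\bar j+1$. The arrays $L$ and $L^Y$ lie within factors $e^{\pm2a}$ of the
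conservative arrays $r^j$ and $r^jU_j$, respectively. Since $e^{4a}-1\leq\kappa$, both satisfy (H2).
By \eqref{eq:target}, the local slopes of the second signal are $\eta/p$ for $j<j_*$, and
$\eta/p+\delta$ for $j\geq j_*$. As $\delta\leq K2^{-\beta j_*}$, both signals belong to
$\FF_3(K,\kappa)$. They have the same data, and their exponents differ by $c\kappa\rho$.

\end{document}
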